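# Adaptive Pacing in Repeated Auctions: Equilibrium without a Steady State

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balseiro and Gur showed that adaptive pacing strategies form an approximate Nash equilibrium in large markets of repeated second-price auctions with budgets. Their proof identifies a steady state and shows that multipliers and payoffs approach it, both with and without a deviating advertiser. We give a short proof that uses no steady state. We run two independent copies of the market, one with the deviation and one without, and use the multipliers of each copy as the benchmark in the regret bound of the other. Adding the two bounds controls the distance between the copies, and this distance controls the gain from deviating. The result is a finite-horizon bound that requires no coordination of step sizes. We also include short proofs of the accompanying competitiveness and convergence theorems.

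**Keywords:** Sequential auctions, budget pacing, online learning, regret analysis, monotone operators, dynamic games

## 1 Introduction

An advertiser that buys impressions under a budget must decide how far below its values to bid. Under the *adaptive pacing* strategy of Balseiro and Gur (2017), henceforth BG, it divides each value by $1+\mu$. It raises the multiplier $\mu$ after spending more than its per-period budget, and lowers it after spending less. BG prove that this rule has the best possible competitive ratio against arbitrary bids. Their analysis culminates in an equilibrium theorem (their Theorem 5.2): in a large and stable market in which everyone paces, no advertiser gains appreciably by deviating, even with complete information. We call this the main theorem.

**The existing proof.** BG introduce a steady state $\mu^*$ (their Proposition C.1). They show that multipliers and payoffs converge to it when everyone paces (Theorems 4.3 and 4.4, Lemma A.3), and repeat the analysis with a deviator present (Lemmas A.4 and A.5). These steps rest on two lemmas on recursions (C.2 and C.3), and on Lipschitz estimates obtained by differentiating expectations (Lemma B.1).

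**Research question.** The main theorem compares two payoffs, and its statement does not mention $\mu^*$. Can the two payoffs be compared directly?

### 1.1 Main contribution

**A direct proof of the main theorem.** Let $X$ be the multiplier profile at a random period of a market in which everyone paces. Let $Y$ be the profile at a random period of an independent market in which advertiser $k$ deviates. The deviator has no multiplier, so we set $Y_k=X_k$. Up to small errors, pacing earns at least the dual objective at $X$, and the deviation earns at most the dual objective at $Y$. The regret bound for gradient descent, applied to $X$ against $Y$ and to $Y$ against $X$, shows that the two profiles are close.

The complete proof consists of §A.4, the preliminaries of Appendix A, and one elementary lemma proved in Appendix B. It uses no fixed point, convergence theorem, error recursion, or regularity of the expenditure function beyond the assumed monotonicity.

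**Weaker hypotheses.** BG restrict how far apart different advertisers' step sizes may be, and tie this spread to the matching probabilities. We need neither restriction. We also do not use densities, or independence across advertisers within a period. With step sizes of order $T^{-1/2}$, the per-period gain from deviating is $O(T^{-1/4}+K^{-1})$, for any horizon $T$ and any number of advertisers $K$.

**The remaining theorems.** For completeness we also prove the other four theorems of BG, keeping their numbering. None is used in the proof of the main theorem. These proofs streamline known arguments, credited below, and we claim no new idea in them.

### 1.2 Related work

**Dual methods for a single advertiser.** The closest simplification of BG is that of Balseiro, Lu and Mirrokni (2023), who analyze one decision maker facing exogenous requests. They write the reward as a dual objective minus a slackness term, and bound the latter by a regret inequality. Part (iii) of our Lemma A.1 and our proof of Theorem 3.3 specialize their argument. Part (ii) of the lemma is the regret bound of Zinkevich (2003), and part (i) is BG's observation that the budget is not depleted early. Our proof of Theorem 3.1 uses BG's instance, with a truncation argument of the kind found in Immorlica et al. (2022) in place of Yao's principle.

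**Simultaneous pacing.** Berriaud et al. (2025) prove an analogue of the main theorem for karma auctions, again through convergence to a stationary point. Afiouni and Kroer (2026) obtain convergence under a diagonal dominance condition. Gaitonde et al. (2023) prove welfare and regret guarantees without convergence, and Yang, Kumar and Kroer (2026) show that variance in the multipliers causes regret. Fikioris, Sivan and Tardos (2026) bound what a strategic bidder can extract from one pacing opponent. Fikioris et al. (2026) obtain an equilibrium result when all values are equal. We know of no earlier proof of the main theorem that avoids the steady state.

**Monotone games.** Adding two variational inequalities, each tested at the other's solution, is the classical way to prove uniqueness under monotonicity (Rosen 1965, Lasry and Lions 2007). Related arguments give uniqueness of correlated equilibrium (Ui 2008) and convergence of no-regret learning (Mertikopoulos and Zhou 2019); our proof of Theorem 4.3 is of this standard type. Comparing two solutions at independent times is reminiscent of the doubling of variables of Kruzhkov (1970). Our contribution is to apply these ideas to the two plays of the repeated game, with the deviator's budget priced by a multiplier taken from the other play.

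## 2 Incomplete information model

We use the parallel auctions model of BG; their basic model is the case $M=1$. There are $K$ advertisers and $T$ periods, with $M$ second-price auctions in each period. At time $t$, advertiser $k$ has a value $v_{k,t}\in[0,\bar v]$ and takes part in auction $m_{k,t}\in\{1,\dots,M\}$. The draws $\omega_t=(v_{k,t},m_{k,t})_{k=1}^K$ are independent and identically distributed over time. The budget of advertiser $k$ is $\rho_kT$, where $0<\rho_k\le\bar v$.

**We measure money in units of $\bar v$, so that $\bar v=1$.** This is without loss of generality. Dividing values, bids, budgets and the constant $\lambda$ of §4 by $\bar v$, and multiplying step sizes by $\bar v$, leaves all multipliers unchanged.

Let $b_{k,t}$ be the bid of advertiser $k$, and let $d_{k,t}$ be the highest other bid in its auction (zero if there is none). Its expenditure and net utility are
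$$z_{k,t}=\mathbf 1\{d_{k,t}\le b_{k,t}\}\,d_{k,t},\qquad u_{k,t}=\mathbf 1\{d_{k,t}\le b_{k,t}\}\,(v_{k,t}-d_{k,t}).$$

**Information structure and budget-feasible strategies.** Every strategy must satisfy $\sum_t z_{k,t}\le\rho_kT$ on every sample path, and may use an independent random seed. A strategy in $\mathcal B_k$ uses only the advertiser's own current and past observations. A strategy in $\mathcal B_k^{CI}$ may use all market primitives and all of $\omega_1,\dots,\omega_t$ when bidding at time $t$. Against pacing competitors, this covers the complete information strategies of BG.

**Off-equilibrium performance.** Given sequences $v\in[0,1]^T$ of values and $d\in\mathbb R_+^T$ of competing bids, let $\pi_k^\beta(v;d)$ be the expected total utility of strategy $\beta$. The hindsight benchmark is
$$\pi_k^H(v;d)=\max\Big\{\sum_{t}x_t(v_t-d_t)\;:\;x\in\{0,1\}^T,\ \sum_t x_td_t\le\rho_kT\Big\}.$$

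**Equilibrium solution concept.** Let $\Pi_k^{\boldsymbol\beta}=\mathbb E\sum_t u_{k,t}$ be the payoff of advertiser $k$ under the strategy profile $\boldsymbol\beta$. The profile is an $\varepsilon$-Nash equilibrium in dynamic strategies if no advertiser $k$ can gain more than $\varepsilon T$ by switching to a strategy in $\mathcal B_k^{CI}$. Competitors react to a deviation as their strategies prescribe.

## 3 Off-equilibrium performance guarantees

### 3.1 Lower bound on the achievable guaranteed performance

**Theorem 3.1. (Lower bound)** *Let $0\le\gamma<1/\rho_k$. There is $C>0$ such that, for all large $T$ and every $\beta\in\mathcal B_k$,*
$$\sup_{v,d}\ \frac1T\Big(\pi_k^H(v;d)-\gamma\,\pi_k^\beta(v;d)\Big)\ge C .$$

The proof offers batches of auctions with rapidly increasing returns. Some batch receives at most an average share of the budget, and the adversary makes it the last profitable one.

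### 3.2 Asymptotically optimal bidding strategy

**Adaptive pacing strategy ($A$).** The inputs are a step size $\epsilon_k>0$, a bound $\bar\mu_k$, and an initial multiplier $\mu_{k,1}\in[0,\bar\mu_k]$. At time $t$, with remaining budget $\tilde B_{k,t}=\rho_kT-\sum_{s<t}z_{k,s}$, the advertiser bids and updates by
$$b_{k,t}=\min\Big\{\frac{v_{k,t}}{1+\mu_{k,t}},\,\tilde B_{k,t}\Big\},\qquad \mu_{k,t+1}=P_{[0,\bar\mu_k]}\big(\mu_{k,t}-\epsilon_k(\rho_k-z_{k,t})\big),$$
where $P$ denotes projection.

**Assumption 3.2. (Step size)** *As $T\to\infty$, $\epsilon_k\to0$ and $T\epsilon_k\to\infty$.*

**Theorem 3.3. (Asymptotic optimality)** *Let $\bar\mu_k\ge1/\rho_k-1$. Then*
$$0\le\sup_{v,d}\ \frac1T\Big(\pi_k^H(v;d)-\frac1{\rho_k}\pi_k^A(v;d)\Big)\le\frac{2}{\rho_k}\Big(\epsilon_k+\frac{(1+\bar\mu_k)^2}{\epsilon_kT}\Big).$$
*In particular, the supremum tends to zero under Assumption 3.2.*

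In the original units, Theorems 3.1 and 3.3 say that $\bar v/\rho_k$ is the optimal competitive ratio and that adaptive pacing attains it.

## 4 Simultaneous learning and convergence

### 4.1 Stability

Consider a single period in which each advertiser $i$ bids $v_i/(1+x_i)$, for a fixed $x\in\mathbb R_+^K$. Let $d_k(x)$ be the competing bid faced by advertiser $k$; it does not depend on $x_k$. The expected expenditure and the per-period dual objective are
$$G_k(x)=\mathbb E\big[d_k(x)\,\mathbf 1\{(1+x_k)d_k(x)\le v_k\}\big],\qquad \Psi_k(x)=\mathbb E\big[(v_k-(1+x_k)d_k(x))^+\big]+x_k\rho_k .$$
The *matching probabilities* are $a_{k,i}=\mathbb P\{m_{k,t}=m_{i,t}\}$, and $a_k=(a_{k,i})_{i\ne k}$. All norms are Euclidean. The following assumption is that of BG.

**Assumption 4.1. (Stability)** *Let $\mathcal U=\prod_k[0,\bar\mu_k]$.*

1. *There is $\lambda>0$, independent of the size of the market, such that $(x-y)^\top(G(y)-G(x))\ge\lambda\|x-y\|^2$ for all $x,y\in\mathcal U$.*
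2. *$\rho_k\ge1/\bar\mu_k$ for every $k$.*

Apply part 1 with $y=0$ and with $x$ equal to $\bar\mu_k$ times the $k$th unit vector. Since $0\le G_k\le1$, this gives $\bar\mu_k\le1/\lambda$. Our bounds are stated in terms of
$$H=1+\frac1\lambda\ \ge\ 1+\max_k\bar\mu_k,\qquad \eta=\max_k\Big\{\epsilon_k+\frac{H^2}{\epsilon_kT}\Big\}.\tag{1}$$

**Assumption 4.2. (Step sizes)** *Assumption 3.2 holds uniformly over advertisers. Equivalently, $\eta\to0$.*

Write $\bar\epsilon$ and $\underline\epsilon$ for the largest and smallest step sizes. The corresponding assumption of BG, in the form used in their proofs, requires $\bar\epsilon^2/\underline\epsilon\to0$ and $T\underline\epsilon^2/\bar\epsilon\to\infty$. It implies ours because $\underline\epsilon\le\bar\epsilon$. Ours also allows, for example, $\bar\epsilon=T^{-0.1}$ and $\underline\epsilon=T^{-0.9}$.

### 4.2 Convergence of multipliers and performance

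A *steady state* is a vector $\mu^*\ge0$ such that
$$G_k(\mu^*)\le\rho_k\quad\text{and}\quad\mu_k^*\big(\rho_k-G_k(\mu^*)\big)=0\qquad\text{for all }k.\tag{2}$$
Let $\mathbf A$ be the profile in which all advertisers use adaptive pacing.

**Theorem 4.3. (Convergence of multipliers)** *Suppose that Assumption 4.1 holds and that $\mu^*$ satisfies (2). Under $\mathbf A$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\mu_t-\mu^*\|^2\le2KH^2\eta .$$

**Theorem 4.4. (Convergence in performance)** *Under the same hypotheses, for every $k$,*
$$\Psi_k(\mu^*)-\frac1T\Pi_k^{\mathbf A}\le H\Big(2\eta+\|a_k\|\sqrt{K\eta/\lambda}\Big).$$

In a fixed market, both bounds tend to zero under Assumption 4.2.

## 5 Approximate Nash equilibrium in dynamic strategies

A deviator can profit by changing what its competitors learn. The next assumption limits this influence. It is the first of the two conditions in Assumption 5.1 of BG; we do not need the second.

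**Assumption 5.1. (Matching probabilities)** *There is a constant $\kappa$ such that $K^{1/2}\max_k\|a_k\|\le\kappa$ as the market grows.*

**Theorem 5.2. ($\varepsilon$-Nash equilibrium in dynamic strategies)** *Suppose that Assumption 4.1 holds. For every advertiser $k$ and every $\beta\in\mathcal B_k^{CI}$,*
$$\frac1T\Big(\Pi_k^{\beta,\mathbf A_{-k}}-\Pi_k^{\mathbf A}\Big)\le H\left(2\eta+\|a_k\|\sqrt{\frac{2K\eta}{\lambda}}+\frac{\|a_k\|^2}{\lambda}\right).\tag{3}$$
*If Assumptions 4.2 and 5.1 also hold, then*
$$\limsup_{T,K,M\to\infty}\ \max_k\ \sup_{\beta\in\mathcal B_k^{CI}}\ \frac1T\Big(\Pi_k^{\beta,\mathbf A_{-k}}-\Pi_k^{\mathbf A}\Big)\le0 .$$

The key idea is that a regret bound valid for every fixed multiplier is also valid for a multiplier drawn from an independent market. When we add a competitor's bounds from the two markets, its target rate $\rho_i$ cancels. What remains is the expression that Assumption 4.1 bounds from below, apart from an error in the periods when that competitor meets the deviator.

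## 6 Concluding remarks

**Summary of results.** The equilibrium property of adaptive pacing follows from one regret bound, used in two independent copies of the market. The deviating play is compared with the pacing play itself, so there is no need to locate a steady state or to show that one exists.

**Market design implications.** Each step size enters the proof only through that advertiser's own regret and budget bounds. Under the stability and matching assumptions, a platform can therefore let advertisers tune their learning rates separately.

## A Proofs of main results

**Preliminaries and auxiliary results.** For $x\ge0$, let
$$\psi_{k,t}(x)=\big(v_{k,t}-(1+x)d_{k,t}\big)^++x\rho_k .$$
Since $u_{k,t}-xz_{k,t}=\mathbf 1\{d_{k,t}\le b_{k,t}\}\big(v_{k,t}-(1+x)d_{k,t}\big)$, every bid satisfies
$$u_{k,t}+x(\rho_k-z_{k,t})\le\psi_{k,t}(x),\quad\text{with equality if } b_{k,t}=\frac{v_{k,t}}{1+x}.\tag{A-1}$$

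The bid $v_i/(1+x_i)$ is 1-Lipschitz in $x_i\ge0$, so $|d_k(x)-d_k(y)|\le\sum_{i\ne k}\mathbf 1\{m_i=m_k\}|x_i-y_i|$ for any two profiles $x,y$. Taking expectations,
$$|\Psi_k(x)-\Psi_k(y)|\le(1+x_k)\sum_{i\ne k}a_{k,i}|x_i-y_i|\qquad\text{whenever }x_k=y_k.\tag{A-2}$$

The following lemma is proved in Appendix B.

**Lemma A.1. (One pacing advertiser)** *Let advertiser $k$ use adaptive pacing. Let $H$ and $\eta$ be numbers with*
$$1/\rho_k\le1+\bar\mu_k\le H,\qquad \epsilon_k+\frac{H^2}{\epsilon_kT}\le\eta\le\frac12,$$
*and put $n=T-\lfloor\eta T\rfloor$. On every sample path, whatever the competitors do:*

*(i) $b_{k,t}=v_{k,t}/(1+\mu_{k,t})$ for all $t\le n$;*

*(ii) $\sum_{t\le n}(\mu_{k,t}-x)(\rho_k-z_{k,t})\le\eta n$ for all $x\in[0,\bar\mu_k]$;*

*(iii) $\sum_{t\le T}u_{k,t}\ge\sum_{t\le n}\psi_{k,t}(\mu_{k,t})-\eta n$.*

In §A.3 and §A.4, $H$ and $\eta$ are given by (1). When $\eta\le1/2$, the lemma then applies to every pacing advertiser with the same $n$.

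### A.1 Proof of Theorem 3.1

We drop the index $k$. Let $m=\lceil1/\rho\rceil$. Choose a price $p\in(\gamma\rho,1)$, and then $\delta\in(0,1-p]$ so small that $c:=1-\gamma\rho/p-\gamma m\delta>0$.

All competing bids equal $p$. The horizon begins with $m$ batches of $\lfloor T/m\rfloor$ periods each. Put $s_j=\delta^{m+1-j}$. Let $v^j$ be the sequence whose value is $p+s_l$ in each batch $l\le j$, and $p$ in all later periods.

Under $v^m$ the strategy wins at most $\rho T/p$ auctions. Hence, in some batch $j$, it wins at most $\rho T/(pm)$ auctions in expectation. The same holds under $v^j$, which agrees with $v^m$ until the end of that batch.

Under $v^j$, each auction outside batch $j$ yields utility at most $\delta s_j$. In hindsight the whole of batch $j$ is affordable, since $pT/m\le\rho T$. Therefore
$$\pi^H-\gamma\pi^\beta\ \ge\ s_j\Big(\frac Tm-1\Big)-\gamma s_j\Big(\frac{\rho T}{pm}+\delta T\Big)=s_j\Big(\frac{cT}{m}-1\Big).$$
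For $T\ge2m/c$ this is at least $CT$, with $C=c\,\delta^m/(2m)$. ∎

### A.2 Proof of Theorem 3.3

We drop the index $k$, and take $H=1+\bar\mu$ and $\eta=\epsilon+H^2/(\epsilon T)$. The supremum is nonnegative, as $v=0$ shows. Since $\pi^H\le T$ and $\pi^A\ge0$, we may assume $\eta\le1/2$.

For all $x\ge0$,
$$\psi_t(x)\ \ge\ \rho\big[(v_t-d_t-xd_t)^++x\big]\ \ge\ \rho\,(v_t-d_t)^+ .$$
The second inequality uses $xd_t\le x$ when $d_t\le1$, and is trivial when $d_t>1$. Lemma A.1(iii) now gives
$$\pi^A\ge\rho\sum_{t\le n}(v_t-d_t)^+-\eta n\ge\rho(\pi^H-\eta T)-\eta T\ge\rho\,\pi^H-2\eta T.\qquad∎$$

### A.3 Proofs of Theorems 4.3 and 4.4

If $\mu_i^*>0$, then $1/\bar\mu_i\le\rho_i=G_i(\mu^*)\le1/(1+\mu_i^*)$. Hence $\mu^*\in\mathcal U$, so $\|\mu_t-\mu^*\|^2\le KH^2$ and $\Psi_k(\mu^*)\le H$. Both theorems are thus trivial if $\eta>1/2$, and we assume $\eta\le1/2$.

Let $\sigma$ be uniform on $\{1,\dots,n\}$ and independent of the market, and let $X=\mu_\sigma$. The draw $\omega_\sigma$ is independent of $X$.

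**Multipliers.** Lemma A.1(i) and (ii) give $\mathbb E[(X_i-\mu_i^*)(\rho_i-G_i(X))]\le\eta$. By (2), $(X_i-\mu_i^*)(\rho_i-G_i(\mu^*))\ge0$. Subtracting, summing over $i$ and using Assumption 4.1,
$$\mathbb E\|X-\mu^*\|^2\le K\eta/\lambda\le KH^2\eta.\tag{A-3}$$
The periods after $n$ add at most $KH^2\eta$ to the time average. This proves Theorem 4.3.

**Performance.** Take expectations in (A-1) for a period in which everyone bids according to $\mu^*$. By (2), the left side is smallest at $x=\mu_k^*$, where equality holds. Hence $\Psi_k(x,\mu^*_{-k})\ge\Psi_k(\mu^*)$ for all $x\ge0$.

Setting $x=X_k$ and using (A-2), the Cauchy–Schwarz inequality and (A-3),
$$\mathbb E\Psi_k(X)\ge\Psi_k(\mu^*)-H\|a_k\|\sqrt{K\eta/\lambda}.$$
Lemma A.1(i) and (iii) give $\Pi_k^{\mathbf A}\ge n\,\mathbb E\Psi_k(X)-\eta n$. Since $(T-n)\Psi_k(\mu^*)\le H\eta T$, Theorem 4.4 follows. ∎

### A.4 Proof of Theorem 5.2

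No strategy earns more than $T$, and pacing earns at least zero. So (3) is trivial if $\eta>1/2$, and we assume $\eta\le1/2$.

**Step 1: two independent markets.** Run two independent copies of the market. In the first, everyone paces. In the second, whose variables carry primes, advertiser $k$ uses $\beta$ and the others pace. Let $\sigma$ and $\tau$ be uniform on $\{1,\dots,n\}$, independent of each other and of both markets. Define $X,Y\in\mathcal U$ and $\Delta\ge0$ by
$$X=\mu_\sigma,\qquad Y_k=X_k,\qquad Y_i=\mu'_{i,\tau}\ \ (i\ne k),\qquad \Delta=\sum_{i\ne k}a_{k,i}\,\mathbb E|X_i-Y_i| .$$
The multipliers of a period are determined before that period's draw. Thus each of $\omega_\sigma$ and $\omega'_\tau$ has the law of $\omega_1$ and is independent of $(X,Y)$.

By Lemma A.1(i), all advertisers bid according to $X$ in period $\sigma$ of the first market. All advertisers except $k$ bid according to $Y$ in period $\tau$ of the second. Consequently, for $i\ne k$,
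$$\mathbb E[z_{i,\sigma}\mid X,Y]=G_i(X),\qquad \big|\mathbb E[z'_{i,\tau}\mid X,Y]-G_i(Y)\big|\le a_{k,i}.\tag{A-4}$$
The inequality holds because the expenditure of $i$ lies in $[0,1]$, and the bid of $k$ affects it only when the two are in the same auction.

**Step 2: the two profiles are close.** Fix $i\ne k$. The variable $Y_i$ is independent of the first market together with $\sigma$, so we may condition on it and take $x=Y_i$ in Lemma A.1(ii). In the same way we may take $x=X_i$ in the second market. This gives
$$\mathbb E\big[(X_i-Y_i)(\rho_i-z_{i,\sigma})\big]\le\eta,\qquad \mathbb E\big[(Y_i-X_i)(\rho_i-z'_{i,\tau})\big]\le\eta .$$
Adding the two inequalities and using (A-4),
$$\mathbb E\big[(X_i-Y_i)(G_i(Y)-G_i(X))\big]\le2\eta+a_{k,i}\,\mathbb E|X_i-Y_i|.\tag{A-5}$$
Therefore
$$\Delta^2\overset{(a)}{\le}\|a_k\|^2\,\mathbb E\|X-Y\|^2\overset{(b)}{\le}\frac{\|a_k\|^2}{\lambda}\,\mathbb E\big[(X-Y)^\top(G(Y)-G(X))\big]\overset{(c)}{\le}\frac{\|a_k\|^2}{\lambda}\,(2K\eta+\Delta),$$
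where (a) is the Cauchy–Schwarz inequality, (b) is Assumption 4.1, and (c) sums (A-5) over $i\ne k$ and uses $X_k=Y_k$. For $p,q\ge0$, the inequality $\Delta^2\le p+q\Delta$ implies $\Delta\le\sqrt p+q$. Hence
$$\Delta\le\|a_k\|\sqrt{2K\eta/\lambda}+\|a_k\|^2/\lambda.\tag{A-6}$$

**Step 3: comparing the payoffs.** In the first market, Lemma A.1(iii) and Step 1 give
$$\Pi_k^{\mathbf A}\ \ge\ n\,\mathbb E\,\psi_{k,\sigma}(X_k)-\eta n\ =\ n\,\mathbb E\Psi_k(X)-\eta n .$$
In the second market we price the deviator's budget at $X_k$:
$$\Pi_k^{\beta,\mathbf A_{-k}}\overset{(a)}{\le}\mathbb E\sum_{t=1}^T\big[u'_{k,t}+X_k(\rho_k-z'_{k,t})\big]\overset{(b)}{\le}\mathbb E\sum_{t=1}^T\psi'_{k,t}(X_k)\overset{(c)}{\le}n\,\mathbb E\Psi_k(Y)+H\eta T .$$
Here (a) holds because $\beta$ is budget-feasible and $X_k\ge0$, and (b) is (A-1). For (c), the first $n$ terms contribute $n\,\mathbb E\,\psi'_{k,\tau}(Y_k)=n\,\mathbb E\Psi_k(Y)$ by Step 1. There are at most $\eta T$ other terms, and each is at most $1+\bar\mu_k\rho_k\le H$.

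By (A-2), $\mathbb E\Psi_k(Y)-\mathbb E\Psi_k(X)\le H\Delta$. Subtracting the two payoff bounds,
$$\Pi_k^{\beta,\mathbf A_{-k}}-\Pi_k^{\mathbf A}\le HT(\Delta+2\eta),$$
and (3) follows from (A-6).

Under Assumption 5.1, the right side of (3) is at most
$$H\Big(2\eta+\kappa\sqrt{2\eta/\lambda}+\frac{\kappa^2}{\lambda K}\Big)$$
for all $k$ and $\beta$. This tends to zero as $\eta\to0$ and $K\to\infty$. ∎

## B Proof of the key lemma

**Proof of Lemma A.1.** We drop the index $k$. Note that $\epsilon\le\eta\le1$ and $n\ge T/2$.

(i) Since $z_t\le b_t\le1/(1+\mu_t)$ and $\rho\ge1/(1+\bar\mu)$,
$$z_t-\rho\le\frac1{1+\mu_t}-\frac1{1+\bar\mu}\le\bar\mu-\mu_t .$$
As $\epsilon\le1$, the point $\mu_t+\epsilon(z_t-\rho)$ does not exceed $\bar\mu$, so the projection can only raise it. Thus $\epsilon(z_t-\rho)\le\mu_{t+1}-\mu_t$, and summing gives $\sum_{s<t}(z_s-\rho)\le\bar\mu/\epsilon$.

For $t\le n$ we have $T-t+1\ge\eta T\ge H^2/\epsilon$. Using $\rho H\ge1$,
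$$\tilde B_t\ \ge\ \rho(T-t+1)-\frac{\bar\mu}{\epsilon}\ \ge\ \frac{H-\bar\mu}{\epsilon}\ \ge\ 1 .$$
So the remaining budget does not constrain the bid.

(ii) Projection onto $[0,\bar\mu]$ does not increase the distance to $x$, and $|\rho-z_t|\le1$. Hence
$$(\mu_{t+1}-x)^2\le(\mu_t-x)^2-2\epsilon(\mu_t-x)(\rho-z_t)+\epsilon^2 .$$
Summing over $t\le n$,
$$\sum_{t\le n}(\mu_t-x)(\rho-z_t)\le\frac{\bar\mu^2}{2\epsilon}+\frac{\epsilon T}2\le\frac{\eta T}2\le\eta n .$$

(iii) By (i) and the equality case of (A-1), $u_t=\psi_t(\mu_t)-\mu_t(\rho-z_t)$ for $t\le n$. Sum over these periods and apply (ii) with $x=0$. In later periods $u_t\ge0$, because the bid never exceeds the value. ∎

## References

Afiouni, S. and C. Kroer (2026). Convergence of pacing dynamics in second-price auction markets. arXiv:2611.39388.

Balseiro, S. R. and Y. Gur (2017). Learning in repeated auctions with budgets: Regret minimization and equilibrium. Working paper, February 21, 2017. All numbering and comparisons above refer to this version. Revised version in *Management Science* 65(9), 3952–3968, 2019.

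Balseiro, S. R., H. Lu, and V. Mirrokni (2023). The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research* 71(1), 101–119.

Berriaud, D., E. Elokda, D. Jalota, E. Frazzoli, M. Pavone, and F. Dörfler (2025). To spend or to gain: Online learning in repeated karma auctions. *Proceedings of AAMAS*. arXiv:2403.04057.

Fikioris, G., R. Kleinberg, Y. Kolumbus, Y. Mansour, and É. Tardos (2026). Robust temporal guarantees in budgeted sequential auctions. arXiv:2602.17916.

Fikioris, G., B. Sivan, and É. Tardos (2026). Learning vs. optimizing bidders in budgeted auctions. arXiv:2604.08517.

Gaitonde, J., Y. Li, B. Light, B. Lucier, and A. Slivkins (2023). Budget pacing in repeated auctions: Regret and efficiency without convergence. *Proceedings of ITCS*. arXiv:2205.08674.

Immorlica, N., K. A. Sankararaman, R. Schapire, and A. Slivkins (2022). Adversarial bandits with knapsacks. *Journal of the ACM* 69(6). arXiv:1811.11881.

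Kruzhkov, S. N. (1970). First order quasilinear equations in several independent variables. *Mathematics of the USSR-Sbornik* 10(2), 217–243.

Lasry, J.-M. and P.-L. Lions (2007). Mean field games. *Japanese Journal of Mathematics* 2(1), 229–260.

Mertikopoulos, P. and Z. Zhou (2019). Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming* 173, 465–507.

Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica* 33(3), 520–534.

Ui, T. (2008). Correlated equilibrium and concave games. *International Journal of Game Theory* 37(1), 1–13.

Yang, Z., R. Kumar, and C. Kroer (2026). Impossibility of no-regret in multi-agent bidding. arXiv:2610.36666.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of ICML*, 928–936.
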